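# A Short Proof of the Mistake Bound for Simultaneous Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Amit, Shalev-Shwartz and Singer (2008), the mistake bound for the simultaneous Perceptron. On each trial this algorithm forms one candidate hypothesis per misclassified instance and moves to the mean of the candidates. Expanding a single square shows that all the candidates lie in one ball around the competitor. Their mean lies in the same ball, and the theorem follows with its original constants. The proof uses no duality and no auxiliary lemma. It extends to conservative projections, decomposable losses and multiplicative updates. We also show that two secondary bounds in the original paper need correction.

## 1. Introduction

We revisit the analysis of online algorithms that make *several* binary predictions on each trial and are charged whenever at least one of them is wrong. Amit, Shalev-Shwartz and Singer (2008) used this model to treat multilabel categorization and ordinal regression together. Their algorithms compute a separate update for each binary instance and average the results. Their main result, Theorem 2 of that paper, bounds the number of imperfect trials of the simultaneous Perceptron in terms of the norm and the hinge-loss of any competitor.

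The original proof is primal-dual. It sets up an optimization problem over the whole sequence, derives its Lagrange dual, and identifies the run of the algorithm with a dual feasible point. It then bounds each increment of the dual by Jensen's inequality and a lemma, and concludes by weak duality.

Our proof consists of one displayed inequality and the fact that a ball is convex. The idea is to *average last*. We never estimate the norm of the averaged step, its margin, or its inner product with the competitor. We finish the calculation for a single instance, and only the conclusion passes through the average.

**Related Work** Both ingredients are classical. Measuring progress by the distance to a solution goes back to Agmon (1954) and Motzkin and Schoenberg (1954). For the separable Perceptron the argument is due to Ridgway (see Block and Levin, 1970), and Bauschke and Tung (2026) recently extended it to convex inequalities. Gentile and Warmuth (1998) and Crammer et al. (2006) use distances in this way to obtain hinge-loss bounds. With one instance per trial, our proof reduces to this known argument. The observation that a mean of candidates stays in a ball around the solution underlies the method of Cimmino (1938), and it is standard in convex feasibility (Bauschke and Borwein, 1996). Our contribution is to show that these two ideas suffice for the theorem.

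The primal-dual argument is the only published proof of this exact statement that we know. Two shorter proofs can, however, be assembled from the literature.

The first follows Novikoff (1962). Averaged Perceptron updates were studied by Crammer and Singer (2003), McDonald et al. (2010), Zhao and Huang (2013), and Dror and Reichart (2016). Combining the proof in the last of these papers with the treatment of the hinge-loss by Mohri and Rostamizadeh (2013) yields the theorem. This route tracks two quantities and passes three estimates through the average. It then needs the Cauchy–Schwarz inequality to join the two quantities and the arithmetic-geometric mean inequality to remove a square root. We track one quantity, pass one estimate through the average, and need neither closing step.

The second applies the regret bound of online gradient descent to surrogate losses, as is done for the Perceptron by Shalev-Shwartz (2012) and Orabona (2019). It is the closest to ours, since the regret bound can be proved with the same distance. Relative to it our saving is smaller: we remove the surrogate losses, the intermediate regret bound, and the three estimates on the averaged step.

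We fix notation in Sec. 2 and recall the algorithms in Sec. 3. The proof is in Sec. 4, and it depends on nothing that follows it. We treat decomposable losses in Sec. 5 and multiplicative updates in Sec. 6, and close in Sec. 7.

## 2. Problem Setting

On trial $t=1,\dots,T$ the learner holds a vector $\boldsymbol\omega^t\in\mathbb R^n$ and is shown instances $\mathbf x^t_1,\dots,\mathbf x^t_{k_t}$. It predicts the signs of $\boldsymbol\omega^t\cdot\mathbf x^t_j$ and then sees the labels $y^t_j\in\{-1,1\}$. We write $\mathbf z^t_j=y^t_j\mathbf x^t_j$ and $[a]_+=\max\{0,a\}$. The loss of a vector $\boldsymbol\omega$ on trial $t$ is

$$\ell_t(\boldsymbol\omega)=\max_j\,[1-\boldsymbol\omega\cdot\mathbf z^t_j]_+ .$$

Let $\mathcal M^t$ be the set of mispredicted indices. However ties are broken, $\boldsymbol\omega^t\cdot\mathbf z^t_j\le0$ for every $j\in\mathcal M^t$. A trial is *imperfect* if $\mathcal M^t\neq\emptyset$, and $\epsilon$ denotes the number of imperfect trials.

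## 3. Simultaneous Projection Algorithms

The additive algorithms of Amit et al. start from $\boldsymbol\omega^1=\mathbf 0$ and have a parameter $C>0$. The main theorem concerns only the first of them.

**Simultaneous Perceptron (SimPerc):** After a perfect trial the vector is unchanged. After an imperfect trial, $\boldsymbol\omega^{t+1}$ is the mean of the *candidates*

$$\boldsymbol\omega^t+C\,\mathbf z^t_j,\qquad j\in\mathcal M^t .$$

**Conservative Projections (ConProj):** The rule is the same, except that the $j$'th candidate uses the step size $\min\{C,a^t_j\}$ in place of $C$. Here $a^t_j=(1-\boldsymbol\omega^t\cdot\mathbf z^t_j)/\|\mathbf z^t_j\|^2$, with $a^t_j=\infty$ if $\mathbf z^t_j=\mathbf 0$.

**Optimized Updates (OptSolv and SimOpt):** Call $\boldsymbol\lambda\in\mathbb R^{k_t}$ *feasible* if its entries are non-negative and sum to at most $C$. Both schemes set $\boldsymbol\omega^{t+1}=\boldsymbol\omega^t+\sum_j\lambda_j\mathbf z^t_j$ for a feasible $\boldsymbol\lambda$. OptSolv chooses it to maximize

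$$G_t(\boldsymbol\lambda)=\sum_j\lambda_j(1-\boldsymbol\omega^t\cdot\mathbf z^t_j)-\frac12\Big\|\sum_j\lambda_j\mathbf z^t_j\Big\|^2 .$$

SimOpt, as specified by Eq. (9) of Amit et al., maximizes $\sum_jG_t(\lambda_j\mathbf e_j)$, where $\mathbf e_j$ is the $j$'th unit vector. This is $G_t$ with its cross terms deleted.

## 4. Analysis

We now prove Theorem 2 of Amit et al. Their statement divides by $C-\frac12C^2R^2$, which is tacitly assumed positive. We clear this denominator, so that the statement holds for every $C>0$.

**Theorem 1** *Suppose that $\|\mathbf x^t_j\|\le R$ for all $t$ and $j$. For every $C>0$ and every $\boldsymbol\omega^\star\in\mathbb R^n$, the number $\epsilon$ of imperfect trials of SimPerc satisfies*

$$\Big(C-\tfrac12C^2R^2\Big)\,\epsilon\;\le\;\tfrac12\|\boldsymbol\omega^\star\|^2+C\sum_{t=1}^T\ell_t(\boldsymbol\omega^\star).\tag{1}$$

**Proof** Let $d(\boldsymbol\omega)=\frac12\|\boldsymbol\omega-\boldsymbol\omega^\star\|^2$. For $j\in\mathcal M^t$ we have $\boldsymbol\omega^t\cdot\mathbf z^t_j\le0$ and $\boldsymbol\omega^\star\cdot\mathbf z^t_j\ge1-\ell_t(\boldsymbol\omega^\star)$, so

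$$\begin{aligned}
d(\boldsymbol\omega^t+C\mathbf z^t_j)&=d(\boldsymbol\omega^t)+C\,(\boldsymbol\omega^t-\boldsymbol\omega^\star)\cdot\mathbf z^t_j+\tfrac12C^2\|\mathbf z^t_j\|^2\\
&\le d(\boldsymbol\omega^t)+C\,\ell_t(\boldsymbol\omega^\star)-\Big(C-\tfrac12C^2R^2\Big).
\end{aligned}\tag{2}$$

The last line does not depend on $j$, so it confines all the candidates to one ball centered at $\boldsymbol\omega^\star$. Their mean $\boldsymbol\omega^{t+1}$ lies in that ball and thus obeys the same bound. Now $d(\boldsymbol\omega^t)$ starts at $\frac12\|\boldsymbol\omega^\star\|^2$, changes only on imperfect trials, and is never negative. Summing over the imperfect trials gives Eq. (1), since the remaining losses are non-negative. ∎

Equality can hold in Eq. (1) whenever $CR^2\le1$. Take $n=T$ and the single signed instance $R\,\mathbf e_t$ on trial $t$, labeled so that the tie is a mistake. Then $\epsilon=T$, and $\boldsymbol\omega^\star=CR\sum_t\mathbf e_t$ makes the two sides equal. The bound obtained by tuning $C$ is derived in Appendix A.

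The same expansion handles other step sizes.

**Corollary 2** *Under the conditions of Thm. 1, Eq. (1) also holds for ConProj and for OptSolv.*

**Proof** Put $\delta=C-\frac12C^2R^2$. For feasible $\boldsymbol\lambda$, expanding the square gives

$$\begin{aligned}
d\Big(\boldsymbol\omega^t+\sum_j\lambda_j\mathbf z^t_j\Big)-d(\boldsymbol\omega^t)&=\sum_j\lambda_j(1-\boldsymbol\omega^\star\cdot\mathbf z^t_j)-G_t(\boldsymbol\lambda)\\
&\le C\ell_t(\boldsymbol\omega^\star)-G_t(\boldsymbol\lambda).
\end{aligned}\tag{3}$$

For $j\in\mathcal M^t$, the function $\alpha\mapsto G_t(\alpha\mathbf e_j)$ decreases to the right of $a^t_j$. Hence

$$G_t(\alpha\mathbf e_j)\ge G_t(C\mathbf e_j)\ge\delta\qquad\text{whenever }\min\{C,a^t_j\}\le\alpha\le C .\tag{4}$$

Each ConProj candidate therefore obeys the bound in Eq. (2), and the proof of Thm. 1 applies.

OptSolv attains $G_t(\boldsymbol\lambda)\ge\delta$ on imperfect trials by Eq. (4), and $G_t(\boldsymbol\lambda)\ge G_t(\mathbf 0)=0$ on all other trials. It remains to sum Eq. (3) over $t$. ∎

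Corollary 4 of Amit et al. also claims this bound for SimOpt, on the ground that SimOpt increases the dual optimally. That is true of the maximizer of $G_t$, which we have just covered. Once the cross terms are deleted, the bound can fail, as we show in Appendix B.

## 5. Decomposable Losses

Suppose now that the instances of trial $t$ are partitioned into sets $S^t_1,\dots,S^t_{r_t}$. Let $\ell_{t,l}$ be the loss of Sec. 2 restricted to $S^t_l$, and let $\hat\ell_t=\frac1{r_t}\sum_l\ell_{t,l}$. The decomposition variant of a scheme computes a step $\mathbf v_l$ on each set with parameter $C/r_t$, and moves to $\boldsymbol\omega^t+\sum_l\mathbf v_l$.

We charge the learner the fraction $p_t$ of sets that contain a mistake, so that its loss is normalized in the same way as $\hat\ell_t$. With this reading of the learner's loss, the following is Corollary 5 of Amit et al. for the two conservative schemes.

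**Corollary 3** *Under the conditions of Thm. 1, the decomposition variants of SimPerc and ConProj satisfy*

$$\Big(C-\tfrac12C^2R^2\Big)\sum_{t=1}^Tp_t\le\tfrac12\|\boldsymbol\omega^\star\|^2+C\sum_{t=1}^T\hat\ell_t(\boldsymbol\omega^\star).$$

**Proof** The vector $\boldsymbol\omega^{t+1}$ is the mean of the points $\mathbf q_l=\boldsymbol\omega^t+r_t\mathbf v_l$. If $S^t_l$ contains no mistake, then $\mathbf q_l=\boldsymbol\omega^t$. Otherwise $\mathbf q_l$ is the mean of the points $\boldsymbol\omega^t+\alpha_j\mathbf z^t_j$ over $j\in\mathcal M^t\cap S^t_l$, where $\alpha_j$ is $C$ or $\min\{C,r_ta^t_j\}$. Applying Eqs. (3) and (4) to this set alone gives $d(\mathbf q_l)\le d(\boldsymbol\omega^t)+C\ell_{t,l}(\boldsymbol\omega^\star)-\delta$. Since $d$ is convex,

$$d(\boldsymbol\omega^{t+1})\le d(\boldsymbol\omega^t)+C\hat\ell_t(\boldsymbol\omega^\star)-\delta p_t .$$

Summing over $t$ completes the proof. ∎

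## 6. Simultaneous Multiplicative Updates

In the multiplicative setting the hypotheses lie in the probability simplex and $\boldsymbol\omega^1$ is uniform. The loss has a margin parameter $\gamma>0$, namely $\ell^\gamma_t(\boldsymbol\omega)=\max_j[\gamma-\boldsymbol\omega\cdot\mathbf z^t_j]_+$. Let $F_t(\mathbf v)=\log\sum_i\omega^t_ie^{v_i}$. The vector changes only after an imperfect trial, by the rule

$$\omega^{t+1}_i=\omega^t_i\,e^{v_i-F_t(\mathbf v)},\qquad\mathbf v=\frac1{|\mathcal M^t|}\sum_{j\in\mathcal M^t}\alpha_j\mathbf z^t_j .$$

SimPerc takes $\alpha_j=C$. ConProj takes a maximizer of $\gamma\alpha-F_t(\alpha\mathbf z^t_j)$ over $[0,C]$.

We replace the squared distance by the relative entropy $D_{\rm KL}(\mathbf u\|\boldsymbol\omega)=\sum_iu_i\log(u_i/\omega_i)$, as in Kivinen and Warmuth (1997). We also use the lemma of Hoeffding (1963): a random variable $Z$ with values in $[-R,R]$ satisfies $\log\mathbb E e^{CZ}\le C\,\mathbb EZ+\frac12C^2R^2$.

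**Theorem 4** *Suppose that $\|\mathbf x^t_j\|_\infty\le R$ for all $t$ and $j$. For every $C>0$ and every $\boldsymbol\omega^\star$ in the simplex, multiplicative SimPerc and ConProj satisfy*

$$\Big(\gamma C-\tfrac12C^2R^2\Big)\epsilon\le D_{\rm KL}(\boldsymbol\omega^\star\|\boldsymbol\omega^1)+C\sum_{t=1}^T\ell^\gamma_t(\boldsymbol\omega^\star).$$

**Proof** An update changes $D_{\rm KL}(\boldsymbol\omega^\star\|\boldsymbol\omega^t)$ by $h(\mathbf v)=F_t(\mathbf v)-\boldsymbol\omega^\star\cdot\mathbf v$, which is convex in $\mathbf v$ by Hölder's inequality. For $j\in\mathcal M^t$, Hoeffding's lemma and $\boldsymbol\omega^t\cdot\mathbf z^t_j\le0$ give $F_t(C\mathbf z^t_j)\le\frac12C^2R^2$. In both schemes $\gamma\alpha_j-F_t(\alpha_j\mathbf z^t_j)\ge\gamma C-F_t(C\mathbf z^t_j)$, so

$$\begin{aligned}
h(\alpha_j\mathbf z^t_j)&=\alpha_j(\gamma-\boldsymbol\omega^\star\cdot\mathbf z^t_j)-\big(\gamma\alpha_j-F_t(\alpha_j\mathbf z^t_j)\big)\\
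&\le C\ell^\gamma_t(\boldsymbol\omega^\star)-\Big(\gamma C-\tfrac12C^2R^2\Big).
\end{aligned}$$

By convexity, $h(\mathbf v)$ obeys the same bound. We sum over the imperfect trials and use the non-negativity of the relative entropy. ∎

Theorem 6 and Corollary 8 of Amit et al. have $C$ where we have $\gamma C$. For $\gamma\ge1$ they follow from Thm. 4. For $\gamma<1$ the factor cannot be omitted in general (see Appendix B).

## 7. Discussion

The mistake bound for simultaneous projections holds because the progress guaranteed by a single Perceptron step is a convex condition on the new hypothesis. The proof of Thm. 1 never uses the values of the averaging weights. Eq. (1) therefore holds for any rule that picks $\boldsymbol\omega^{t+1}$ in the convex hull of the candidates, even adversarially. This explains why updating on one misclassified instance and averaging over all of them have the same guarantee.

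The primal-dual view remains a useful way to design such updates, but it is not needed to analyze them. Like the original analysis, ours gives no bound for the SimProj scheme, which also assigns weight to correctly classified instances.

## Appendix A. Derivation of the tuned SimPerc bound

Let $R>0$, $L=\sum_t\ell_t(\boldsymbol\omega^\star)$ and $B=R^2\|\boldsymbol\omega^\star\|^2$. Changing $C$ only rescales the vectors of additive SimPerc, so $\epsilon$ does not depend on $C$. If $\epsilon>L$, then Eq. (1) with $C=(\epsilon-L)/(\epsilon R^2)$ reads $(\epsilon-L)^2\le B\epsilon$. Solving this quadratic inequality gives

$$\epsilon\le L+\tfrac12B+\tfrac12\sqrt{B^2+4BL}\,,$$

which also holds trivially when $\epsilon\le L$. For $R=1$ this is the bound derived in Appendix B of Amit et al.

## Appendix B. Two counterexamples

In both examples we list the signed instances $\mathbf z$. When an instance has margin zero, we choose its label $y$ to disagree with the learner's prediction and present $\mathbf x=y\mathbf z$.

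**SimOpt.** Let $C=R=1$ and consider the following four trials. Every instance has norm at most 1.

| $t$ | $\boldsymbol\omega^t$ | signed instances | margin | imperfect |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $(1,0,0)$ | $0$ | yes |
| 2 | $(1,0,0)$ | 20 copies of $(0.95,0,0)$ | $0.95$ | no |
| 3 | $(1.95,0,0)$ | $(0,1,0)$ | $0$ | yes |
| 4 | $(1.95,1,0)$ | $(-0.2,\,0.38,\,0.9)$ | $-0.01$ | yes |

On trials 1 and 3, SimOpt takes $\lambda=1$. On trial 2 it maximizes a sum of 20 identical strictly concave terms, each peaking at $0.05/0.95^2>1/20$, subject to $\sum_j\lambda_j\le1$. Hence every $\lambda_j$ equals $1/20$. This verifies the table, so $\epsilon=3$.

The competitor $\boldsymbol\omega^\star=(1,1,0.9)$ has squared norm $2.81$ and losses $0,\ 0.05,\ 0,\ 0.01$. Eq. (1) would give $\epsilon\le2.81+2\cdot0.06=2.93$, which is false.

**The factor $\gamma$.** Let $n=2$, $R=1$ and $\gamma=C=\frac12$. Present one signed instance per trial, alternating between $(1,-1)$ and $(-1,1)$. Multiplicative SimPerc has margin zero on odd trials and negative margin on even trials, after which it returns to the uniform vector. Thus $\epsilon=T$.

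The uniform competitor has relative entropy zero and total loss $T/2$. With $C$ in place of $\gamma C$, the bound of Thm. 4 would give $\epsilon\le2T/3$, which is false.
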